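# Compositional Verification without Ghost Code: From Affine Specifications to Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution (CSE) verifies heap programs against specifications built from algebraic data types, recursive logical functions and inductive predicates. It leaves induction to the user, who must write lemmas and ghost commands. We show that none of these are needed for a class of functional-correctness specifications that we call *affine*. In this class, logical functions recurse structurally on one argument and do not duplicate subtrees, and predicates are deterministic and follow the shape of their data type. Stored numbers are only copied and compared, sizes obey linear constraints, and pure equalities between data type values are never assumed. Logical functions may be nested to any depth. We prove that checking a recursive program over records against affine specifications, with each call interpreted by the callee's specification, is decidable and co-2NEXPTIME-complete. The same holds for the validity of affine lemmas. The upper bound comes from an exact encoding into existential Presburger arithmetic.

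## 1 Introduction

CSE verifies a heap program one function at a time, replacing each call by a separation-logic specification. To say what a function computes, the user defines algebraic data types (ADTs), recursive *logical functions* over them, and inductive *predicates* that relate heaps to ADT values. Tamil Kumaran, Lööw and Gardner [21] give a mechanised theory of this frontend and prove it sound down to the semantics of SMT-LIB.

Soundness does not guarantee that a correct function is accepted. The user must still tell the engine when to fold and unfold predicates, and must state, prove and apply inductive lemmas. Yet this *ghost code* never changes the concrete state. Whether a function meets its specification, given those of its callees, is a question that does not mention ghost code. We ask when that question is decidable.

### 1.1 The Induction Gap

The gap is visible in both worked examples of [21]. List reversal needs one inductive lemma, and insertion into a search tree needs three. It also appears elsewhere in that theory. The satisfiability check used for bug-finding answers "unknown" on any state with a folded predicate. The validity of logical function definitions is assumed, partly because checking it may need induction.

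A decision procedure for these examples must handle several features together. Logical functions build trees that other logical functions then traverse. Their control flow depends on comparisons between unbounded numbers. Postconditions equate computed trees. Finally, each call replaces an unbounded part of the heap by a new one, which represents a computed value.

**Previous work.** The general decision procedures for user-defined predicates concern shapes without data [10, 13], and adding an order makes their entailment problem undecidable [3]. Alur and Černý [2] decide functional properties of single-pass list programs with ordered data, but their transducers are not closed under composition. Completeness theorems for unfolding [5, 15] refer to semantics with non-standard models, so inductive lemmas remain necessary. To our knowledge, no earlier decision procedure covers the combination above.

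### 1.2 Contributions

We work in a statically sorted language with records and no pointer arithmetic. Section 3 defines affine specifications. Their restrictions are:

1. Logical functions recurse structurally on their first argument and inspect no other ADT value. They use each subtree at most once, except through unary number-valued functions such as "maximum" and "is sorted".
2. Predicates are deterministic and match one constructor to each cell.
3. Stored numbers, called *keys*, are only copied and compared. Sizes form a separate sort with linear arithmetic.
4. A pure equality between ADT values may be proved but not assumed. Predicate arguments are exempt, so a postcondition such as $\mathsf{list}(\mathsf{ret};\alpha^\dagger\mathbin{+\!\!+}\beta)$ can be both proved and assumed.

Under these restrictions we prove the following.

**An exact encoding (Secs. 4 and 5).** From a program and its specifications, we compute in doubly exponential time an existential Presburger sentence. It is true exactly when some function violates its specification, given those of its callees. The same encoding decides affine lemmas, satisfiability of assertions with folded predicates, and validity of logical functions with preconditions of a simple form (Corollary 3.4).

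**A matching lower bound (Sec. 6).** Function verification and lemma validity are both co-2NEXPTIME-complete. For lemmas, hardness holds without any heap.

## 2 Overview

Search tree insertion is specified using the following logical function:

```
ins(leaf, k)        = node(k, leaf, leaf)
ins(node(d,l,r), k) = if k < d then node(d, ins(l,k), r)
                      else if d < k then node(d, l, ins(r,k))
                      else node(d, l, r)
```

Further functions test emptiness, membership and the search tree property `bst`, the last by comparing each key with the maximum and minimum of its subtrees. The specification of the imperative function `add` is:

```
{ tree(x; τ) * empty(τ) = 0 * mem(τ,k) = 0 * bst(τ) = 1 }
    add(x, k)
{ tree(x; ins(τ,k)) * bst(ins(τ,k)) = 1 }
```

This is the example of [21, App. D.3], with memory blocks read as records and the sortedness conjunct moved out of the tree predicate. The move is harmless because sortedness passes to subtrees. The specification is affine. So is the list reversal example of [21, Fig. 2], with records for blocks and keys for list elements.

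The decision procedure rests on three observations.

**A failed verification is a bounded sequence of traversals.** Store ADT values in the heap. Then evaluating a logical function, producing a predicate and consuming a predicate are all traversals that take some cells apart and build others. Their number depends only on the program text. A failed equality is witnessed by two traversals that reach different labels after equally many steps.

**A traversal multiplies treewidth by a constant.** It follows existing pointers and carries boundedly many values along each. So the whole execution, including every intermediate tree and every comparison of keys, has a treewidth independent of the input data.

**Correctness of an execution is local.** On structures of bounded treewidth, a grammar can check the local conditions, including consistency of the comparisons. The remaining conditions are linear constraints on the grammar's Parikh image.

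## 3 Frontend: Affine Specifications

### 3.1 Values and Logical Functions

The sorts are $\mathsf{Key}=\mathbb N$, $\mathsf{Int}=\mathbb Z$, an infinite set $\mathsf{Loc}$ of addresses containing $\mathsf{nil}$, and finitely many mutually recursive ADTs. Constructor fields are keys or ADT values. A *list sort* is an ADT with constructors $[\,]$ and $::$. Booleans are the keys 0 and 1, and numerals are written in binary.

A *heap* is a finite partial map from $\mathsf{Loc}\setminus\{\mathsf{nil}\}$ to cells $r(\vec v)$. Here $r$ is one of finitely many record symbols, whose fields are keys or addresses.

A logical function takes an ADT value as its first argument. Its other arguments and its result are keys or ADT values. It has one well-sorted clause $f(c(\vec x),\vec y)=e$ for each constructor $c$, where

$$e ::= x_i \mid y_j \mid n \mid \mathsf{err} \mid c'(\vec e) \mid e\mathbin{+\!\!+}e \mid g(x_i,\vec e) \mid \mathsf{if}\ e\bowtie e\ \mathsf{then}\ e\ \mathsf{else}\ e .$$

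The relation $\bowtie$ is $=$ or $<$ on keys, and $\mathbin{+\!\!+}$ concatenates lists. Evaluation is call-by-value, evaluates only the chosen branch of a conditional, and propagates the error $\mathsf{err}$. It always terminates, since every call is on an immediate subtree.

Some functions are declared to be *observers*. An observer is unary, returns a key, and calls only observers. Constructor tests, `max`, `min` and `bst` are observers.

**Definition 3.1 (Affine Functions).** Count the occurrences of a variable in an expression, ignoring occurrences as the argument of an observer and taking the maximum over the two branches of each conditional. A set of definitions is *affine* if, in every clause, each ADT-sorted variable has count at most one.

All definitions are affine from now on. An example is naive reversal, with $(a::\alpha)^\dagger=\alpha^\dagger\mathbin{+\!\!+}[a]$.

*Terms* are built freely from variables, constants, constructors, $\mathbin{+\!\!+}$ and logical functions. They may nest calls and repeat variables without restriction. Terms of sort $\mathsf{Int}$ are linear combinations of $1$, integer variables and *sizes* $\#_c(t)$, where $\#_c(t)$ counts the occurrences of constructor $c$ in $t$.

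A *pure formula* is a Boolean combination of equalities, comparisons of keys, comparisons of integers, and atoms $\mathsf{def}(t)$. It *holds* if all its terms evaluate without error and it is true, with $\mathsf{def}(t)$ read as true.

### 3.2 Predicates

A predicate $p(x,\vec y;\alpha)$ has address *inputs* $x,\vec y$ and an ADT *output* $\alpha$. It is defined inductively by *empty clauses* and *cell clauses*:

$$p(x,\vec y;c)\ \Leftarrow\ x=t * \pi$$

$$p(x,\vec y;c(\vec d,\vec\alpha))\ \Leftarrow\ \exists\vec z.\ x\mapsto r(\vec w) * \pi * p_1(z_1,\vec u_1;\alpha_1) * \dots * p_m(z_m,\vec u_m;\alpha_m).$$

Pure conjuncts describe the empty heap. We require that:

- $t$ is $\mathsf{nil}$ or one of $\vec y$;
- $\pi$ is a conjunction of equalities and disequalities among $x,\vec y,\mathsf{nil}$;
- $\vec d$ and $\vec\alpha$ are distinct variables for the key fields and ADT fields of $c$;
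- $\vec w$ lists each of $\vec d,\vec z$ exactly once, and its other entries are numerals or among $x,\vec y,\mathsf{nil}$;
- the entries of $\vec u_j$ are among $x,\vec y,\mathsf{nil},z_1,\dots,z_{j-1}$.

Fix a heap and values for the inputs. An empty clause is *enabled* if its conjuncts are true. A cell clause is *enabled* if $\pi$ is true and the heap has a cell at $x$ that matches $r(\vec w)$ for some $\vec d,\vec z$. We require predicates to be *deterministic*: no two clauses of a predicate are ever enabled together. This admits lists, acyclic list segments, doubly linked lists, nested lists and trees with parent pointers.

A *partial unfolding* of $p(a,\vec b)$ in a heap $h$ is a finite tree of calls with root $p(a,\vec b)$. Each node is either a *pending* leaf or is expanded by a clause enabled in $h$, which determines its children. Distinct nodes must use distinct cells. The unfolding is *complete* if no node is pending. Thus $h_0\subseteq h$ satisfies $p(a,\vec b;v)$ exactly when some complete unfolding uses the cells $h_0$ and its constructors and keys spell out $v$.

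**Lemma 3.2 (Unfolding).**

1. There is at most one complete unfolding of $p(a,\vec b)$ in $h$.
2. Every address in a complete unfolding is $\mathsf{nil}$, one of $\vec b$, or the address of a cell that it uses.
3. There is no complete unfolding if and only if some partial unfolding, using cells $h_0$, has a pending call with no clause enabled in $h\setminus h_0$.

*Proof.* By determinism, all partial unfoldings are initial parts of one possibly infinite tree. A complete unfolding is that whole tree, which gives (1).

For (2), induct on the unfolding. In an empty clause, $x$ is $\mathsf{nil}$ or one of $\vec y$. In a cell clause, $x$ is the address of a used cell. Treat the children from left to right. The entries of $\vec u_j$ already have the required form, so by induction so do all addresses in the $j$-th subtree, including $z_j$.

For (3), expand pending calls using unused cells for as long as possible. This terminates because $h$ is finite. If no complete unfolding exists, a pending call remains, and it has the stated property. Conversely, if a complete unfolding exists, it extends every partial one. So it expands each pending call by a clause enabled in $h\setminus h_0$. ∎

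### 3.3 Scripts

We express verification tasks as loop-free *scripts*, which run on concrete states:

$$\begin{aligned}S ::={}& \mathsf{skip}\mid S;S \mid S+S \mid \mathsf{havoc}\ v \mid v:=t \mid \mathsf{assume}\ \varphi \mid \mathsf{assert}\ \varphi\\ &\mid \mathsf{produce}\ A \mid \mathsf{consume}\ A \mid \mathsf{unallocated}\ x .\end{aligned}$$

A *spatial atom* $A$ is $x\mapsto r(\vec v)$, with input $x$ and outputs $\vec v$, or $p(x,\vec y;v)$. Its arguments are variables. Variables are assigned before they are read, and a run starts from the empty heap.

- The operator $+$ is non-deterministic choice, and $\mathsf{havoc}$ assigns an arbitrary value.
- An assignment *fails* if its term errs.
- If $\varphi$ does not hold, then $\mathsf{assume}$ blocks and $\mathsf{assert}$ fails.
- $\mathsf{produce}\ A$ adds any disjoint heap that satisfies $A$. It blocks if there is none.
- $\mathsf{consume}\ A$ finds output values and a subheap that satisfy $A$, assigns the values and removes the subheap. These are unique by Lemma 3.2(1). It fails if there are none.
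- $\mathsf{unallocated}\ x$ fails if $x$ is allocated.

We require that **equalities between ADT terms occur only negatively in $\mathsf{assume}$ and only positively in $\mathsf{assert}$**. A script is *safe* if no run fails. The leak check $\mathsf{emp}$ abbreviates $\mathsf{havoc}\ x;\mathsf{unallocated}\ x$.

### 3.4 Function and Lemma Verification

An *assertion* is a $*$-separated list of pure formulas and spatial atoms, ordered as in a matching plan [11]. That is, the inputs of each atom and the variables of each pure formula must already be known. Each output is either a term over known variables or a new variable, which then becomes known.

To *produce* an assertion, we process it from left to right and assume its pure formulas. For each atom, we havoc the new variables, run $\mathsf{assume}\ \mathsf{def}(t);\,v:=t$ for each output term $t$, and produce the atom. To *consume* an assertion, we assert its pure formulas and consume its atoms, asserting $v=t$ whenever an output $v$ was specified by a term $t$.

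An *affine specification* $\{P\}\,f(\vec x)\,\{Q\}$ consists of two assertions whose pure formulas contain no ADT equalities. The initial values of $\vec x$ are known in $P$. In $Q$, so are $\mathsf{ret}$ and the variables of $P$, and new variables are existential.

A function body is loop-free code over keys, addresses and integers, and may call any function, including itself. It becomes a script as follows.

- A conditional is a choice between two branches guarded by $\mathsf{assume}$.
- A field access consumes the cell and produces it again, updated if necessary.
- Allocation havocs an address and produces a cell. Deallocation consumes a cell.
- A call consumes the callee's precondition, havocs the result and produces the postcondition, with the callee's variables renamed apart.

A program is *modularly correct* if, for each function, the following script is safe:

$$\mathsf{havoc}\ \vec x;\ \mathsf{produce}\ P;\ \mathit{body};\ \mathsf{consume}\ Q;\ \mathsf{emp}.$$

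This is the verification scheme of [21], read on concrete states. It implies partial correctness by the usual induction on call depth [17, 21].

An *affine lemma* has the form $\forall\vec v.\ P\Rightarrow Q$, where $\vec v$ includes all variables of $P$ and the new variables of $Q$ are existential. ADT equalities may occur negatively in $P$ and positively in $Q$. By Lemma 3.2(1), it is valid exactly when $\mathsf{havoc}\ \vec v;\mathsf{produce}\ P;\mathsf{consume}\ Q;\mathsf{emp}$ is safe.

**Theorem 3.3 (Verification without Ghost Code).** *The following problems are co-2NEXPTIME-complete, with the ADTs, affine functions and predicates given as part of the input:*

1. *safety of scripts;*
2. *modular correctness of programs with affine specifications;*
3. *validity of affine lemmas.*

*Proof.* Problems (2) and (3) reduce to (1) in polynomial time, as above. The upper bound follows from Theorem 5.2, since existential Presburger arithmetic is in NP [18]. The lower bounds are Theorem 6.1. ∎

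Logical functions in [21] also carry preconditions. An application errs outside its precondition, and a set of definitions is *valid* if no body errs inside its precondition.

**Corollary 3.4 (State and Context Checks).** *The following are decidable:*

1. *satisfiability of an assertion in which ADT equalities occur only negatively;*
2. *validity of affine definitions whose preconditions are Boolean combinations of comparisons between numerals, key parameters and observers of the first argument.*

*Proof.* For (1), havoc the variables, produce the assertion and assert false. The assertion is satisfiable exactly when this script is unsafe.

For (2), unfolding the observers once turns each precondition into an affine function $\mathit{pre}_f$ in whose clauses all ADT variables have count zero. Guard each clause of $f$ by the corresponding clause of $\mathit{pre}_f$, with $\mathsf{err}$ in the other branch. This preserves affinity. The definitions are valid exactly when $\mathsf{havoc}\ \vec x;\mathsf{assume}\ \mathit{pre}_f(\vec x)=1;v:=f(\vec x)$ is safe for every $f$. ∎

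## 4 Pass Machines

We now introduce a machine that makes a fixed number of recursive traversals of a heap, and we reduce its non-emptiness problem to Presburger arithmetic.

### 4.1 Syntax and Semantics

A *pass machine* is a sequence of $k$ top-level procedure calls, called *passes*. Each pass has its own procedures. Its results become *globals*, which later passes may read. All values are keys or addresses.

A procedure has finitely many *rules*, and each call chooses one non-deterministically. A rule has parameters, a sequence of instructions, and a tuple of returned operands. Each variable is assigned once. An operand is a variable, a global, a numeral or $\mathsf{nil}$. The instructions are:

| Instruction | Effect |
|---|---|
| $v:=\mathsf{any}$ | Choose a key. |
| $v:=\mathsf{new}$ | Choose a non-nil address different from every other result of $\mathsf{new}$. |
| $\mathsf{assume}\ \lambda$ | Block unless $\lambda$ is true, where $\lambda$ is an equality, a key comparison, or the negation of one. |
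| $\mathsf{take}\ x\mapsto r(\vec z)$ | Remove the cell at $x$ and bind its fields. Block if there is no such $r$-cell. |
| $\mathsf{put}\ u\mapsto r(\vec w)$ | Place a cell in a buffer. |
| $\vec v:=q(\vec u)$ | Call a procedure. |

The heap starts empty. At the end of each pass, the buffer is added to the heap. The run blocks unless the buffered addresses are non-nil, pairwise distinct and unallocated. In particular, a pass cannot take a cell that it has put.

The first pass is unrestricted. **In later passes, a rule has at most one $\mathsf{take}$, on its first parameter, and the first argument of each of its calls is a variable bound by that $\mathsf{take}$.**

A run is *accepted* if it completes all passes and satisfies a given existential Presburger formula $\psi$, whose free variables count the uses of each rule. Let $s$ bound both the size of the machine and its largest numeral $c$. Let $\ell$, with $2\le\ell\le s$, bound the number of symbols in a rule.

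### 4.2 Runs as Structures

The *trace* of a completed run is a finite structure with four kinds of elements:

- *activations*, one for each use of a rule;
- *cells*, one for each executed $\mathsf{put}$;
- *addresses*;
- *tokens*, one for each executed $\mathsf{any}$ and each numeral $0,\dots,c$.

Variables and fields hold tokens in place of keys, and copying a key copies its token. Distinct tokens may denote the same number.

The trace has the following unary functions, each taken to be the identity where it does not apply. They map:

- an activation to its parent, its children, the values of its variables, and the cells it takes and puts;
- a cell to its address, its fields, its *maker* and its *taker*;
- an address $a$ to its creator, and to the cell $\mathrm{at}_i(a)$ stored at $a$ after pass $i$.

Unary predicates record kinds, rules and record symbols. For a cell $\gamma$, they also record the passes $b(\gamma)<d(\gamma)$ in which it is put and taken, with $d(\gamma)=k+1$ if it is never taken. Constants name $\mathsf{nil}$, the numerals, the globals and the root activation of each pass. Finally, a total preorder $\preceq$ orders tokens by value and puts each activation strictly before its children.

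Every trace satisfies the following conditions.

- **(T1)** Each element has exactly one kind and one label of each type appropriate to that kind. Constants, variables and fields have the expected kinds.
- **(T2)** The root of pass $i$ uses a rule of that pass and agrees with the $i$-th top-level call in procedure, arguments and results. For each call in the rule of an activation $\nu$, the corresponding child agrees with the call in the same way. It belongs to the same pass, is not a root, has parent $\nu$, and is strictly after $\nu$. Distinct calls have distinct children. Each non-root activation is such a child of its parent.
- **(T3)** Every $\mathsf{assume}$ is true, with key comparisons and key equality read through $\preceq$.
- **(T4)** The $\mathsf{new}$ instructions of $\nu$ yield distinct non-nil addresses with creator $\nu$.
- **(T5)** The $\mathsf{put}$ instructions of $\nu$ yield distinct cells with the stated addresses and contents, maker $\nu$, and $b$ equal to the pass of $\nu$. Every cell arises in this way from its maker.
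- **(T6)** Each $\mathsf{take}$ of $\nu$ yields a cell with the stated address and contents, taker $\nu$, and $d$ equal to the pass of $\nu$. Every cell with $d\le k$ arises in this way from its taker.
- **(T7)** Each cell $\gamma$ has a non-nil address $a$, and $\mathrm{at}_i(a)=\gamma$ whenever $b(\gamma)\le i<d(\gamma)$.
- **(T8)** We have $0\prec\dots\prec c$, and each token is equivalent to a numeral or strictly above $c$.

These conditions form a sentence $\forall x.\,\Phi(x)$ of size $s^{O(1)}$. The formula $\Phi$ is quantifier-free, and its terms are constants or have the form $x$, $f(x)$ or $g(f(x))$.

**Lemma 4.1 (Trace Soundness).** *From any finite model of $\forall x.\,\Phi(x)$ in which $\preceq$ is a total preorder, one obtains a completed run with the same number of uses of each rule.*

*Proof.* By (T8), we can assign numbers to tokens so as to fix the numerals and respect $\preceq$: the classes above $c$ receive $c+1,c+2,\dots$ in order. By (T2), following parents strictly decreases $\preceq$ until a root is reached. So the activations of each pass form a finite call tree.

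Let $h_i$ consist of the cells with $b\le i<d$. It is a heap by (T7), and $h_0$ is empty. Execute the $i$-th call tree from $h_{i-1}$, making the choices recorded in the model. Calls and returns agree with the model by (T2), assumptions succeed by (T3), and the choices for $\mathsf{new}$ are legal by (T4).

By (T6), the takes remove exactly the cells with $d=i$, each once, and these lie in $h_{i-1}$. By (T5), the buffer holds exactly the cells with $b=i$, each once. Since $h_i$ is a heap, the final check succeeds and the pass ends in $h_i$. ∎

### 4.3 The Width of a Run

The *graph* of a trace joins each element to its images under the unary functions. A *tree decomposition* of a graph assigns a *bag* of vertices to each node of a tree. Each edge must lie in some bag, and the nodes containing any given vertex must form a non-empty connected set.

**Lemma 4.2 (Width).** *The graph of every trace has a tree decomposition whose bags contain all constants and have size at most $w=6s(3\ell^2)^{k-1}$.*

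*Proof.* Let $\mathcal N$ be the set of elements named by constants, so $|\mathcal N|\le4s$. For an activation $\nu$, let $E(\nu)$ consist of $\nu$, the values of its variables, and the cells it takes or puts. Then $|E(\nu)|\le\ell$.

Each edge created by a pass either lies in $E(\nu)\cup\mathcal N$ for one of its activations $\nu$, or joins an activation to its parent. The functions $\mathrm{at}_i$ add no edges, since a cell is already joined to its address.

Values move between activations only through arguments and results. So for $e\in E(\nu)\setminus\mathcal N$ we have:

> $(\ast)$ There is a path in the call tree from $\nu$ to an activation $\mu$, with $e$ in the set $E$ of every activation on it, such that $\mu$ creates $e$, takes $e$, or takes a cell with field $e$.

Here an activation counts as creating itself.

We induct on the passes. For the first, use its call tree, with the bag at $\nu$ consisting of $\mathcal N$, $E(\nu)$ and the parent of $\nu$. Nothing is taken in this pass, and each element outside $\mathcal N$ has one creator, so $(\ast)$ gives connectedness. The bags have size at most $6s$.

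Now consider a later pass, and a decomposition for the earlier ones. Call an activation *inner* if it is the root or takes a cell. All other activations are leaves. For inner $\nu$, let $L(\nu)$ be the union of $E(\nu)$ and the sets $E$ of its children. Then $|L(\nu)|\le\ell^2$, and every new edge lies in some $L(\nu)\cup\mathcal N$.

If $\nu$ is the root, let $T(\nu)$ be the whole decomposition tree. Otherwise $\nu$ takes a cell $\gamma_\nu$ at an address $a_\nu$, and we let $T(\nu)$ be the set of nodes whose bag contains $\gamma_\nu$ or $a_\nu$. These sets have two properties.

- Each $T(\nu)$ is non-empty and connected, because an old edge joins $\gamma_\nu$ and $a_\nu$.
- If $\mu$ is an inner child of $\nu$, then $T(\mu)$ meets $T(\nu)$, because $a_\mu$ is a field of the cell taken by $\nu$.

Add $L(\nu)$ to every bag in $T(\nu)$, simultaneously for all inner $\nu$. This covers all new vertices and edges. An old element is $\gamma_\nu$ or $a_\nu$ for at most one $\nu$ in this pass. So a bag $B$ grows to size at most $|B|+\ell^2+\ell^2|B|\le3\ell^2|B|$.

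It remains to check connectedness for $e\notin\mathcal N$. The nodes that now contain $e$ are those that did before, together with all $T(\nu)$ such that $e\in L(\nu)$. Fix such a $\nu$. Apply $(\ast)$ to $\nu$ or to the relevant child, and replace each non-inner activation on the path by its parent. We obtain a chain of inner activations from $\nu$ to some $\mu$. All have $e$ in their sets $L$, and consecutive sets $T$ meet.

If $e$ is new, all these chains end at the same $\mu$, determined by the creator of $e$. If $e$ is old, it is the cell taken by $\mu$ or a field of that cell, so $T(\mu)$ meets the nodes that contained $e$ before. In both cases the union is connected. ∎

### 4.4 From Machines to Presburger Arithmetic

The *Parikh image* of a language is the set of vectors of letter counts of its words. Given a context-free grammar, one can compute in polynomial time an existential Presburger formula that defines the Parikh image of its language [22].

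**Theorem 4.3 (Machine Encoding).** *From a pass machine, one can compute in time $2^{(s\ell^k)^{O(1)}}$ an existential Presburger sentence that is true if and only if the machine has an accepted run.*

*Proof.* Let $m$ be the number of unary functions and let $W=w(m+1)^2$. A *diagram* is a structure on a set of *names* contained in $\{1,\dots,2W\}$. It interprets all constants and predicates, interprets $\preceq$ as a total preorder, and interprets each function symbol as a partial function. It also marks each name with one of *home*, *up*, *left* and *right*.

Call a finite binary tree of diagrams *good* if:

1. adjacent diagrams agree on the constants and induce the same structure on their shared names, marks aside;
2. each mark other than *home* points to a neighbour containing that name, and of two adjacent nodes sharing a name, exactly one points to the other;
3. if $f(a)=a'$ at a node, the same holds at the neighbour to which $a$ points, if any;
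4. where $a$ is marked *home*, all $f(a)$ and $g(f(a))$ are defined and $\Phi(a)$ is true.

*A good tree yields a model.* Its elements are the names, identified across adjacent nodes. An element occupying $j$ nodes spans $j-1$ edges, so by condition 2 it has exactly one home. Define its function values there. By condition 3, every diagram agrees with these values wherever it defines them.

Two total preorders that agree on the intersection of their domains extend to a total preorder on the union. Applying this from the root downwards gives a global preorder extending those of all diagrams. Condition 4 then gives $\forall x.\,\Phi(x)$.

*A trace yields a good tree.* Take the decomposition of Lemma 4.2. Adding $f(e)$ to each bag containing $e$, for all $e$ and $f$, gives another decomposition, because $e$ and $f(e)$ already share a bag. Do this twice. Bags now have size at most $W$, and each element $e$ has a bag containing all $f(e)$ and $g(f(e))$.

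Make the tree binary by duplicating nodes, and choose one such bag as the home of $e$. From the root downwards, let shared elements keep their names and give the other elements names unused in the parent. Restrict the trace to each bag and point each name towards its home. Conditions 1, 2 and 4 are immediate. Condition 3 holds because, if $e$ and $f(e)$ lie in a bag, both lie in every bag between it and the home of $e$.

*Counting.* There are $2^{(sW)^{O(1)}}$ diagrams, and goodness constrains only a node and its neighbours. So the good trees are the derivation trees of a context-free grammar of that size, with diagrams as non-terminals. Let each diagram emit the rules of the activations whose home it is. Conjoin the formula for the Parikh image with $\psi$, and quantify existentially. By Lemma 4.1 and the two constructions above, this sentence is true exactly when some run is accepted. ∎

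## 5 Backend: Encoding Scripts

### 5.1 Address Reuse

A produced predicate may reuse addresses to which the rest of the heap still points. This can create arbitrarily many aliases, whereas a machine creates only fresh addresses. We first show that such aliases are not needed to exhibit a failure.

**Lemma 5.1 (Fresh Addresses).** *If a script of size $n$ is unsafe, it has a failing run and a set $D$ of at most $n+1$ addresses with the following properties. The set $D$ contains $\mathsf{nil}$ and every address ever held by a variable. Whenever an address outside $D$ is allocated, it has not occurred earlier in the run.*

*Proof.* Take a failing run $\rho$, and let $D$ consist of $\mathsf{nil}$ and the addresses held by its variables. We construct a run $\rho'$ that makes the same choices, with one exception. When command $i$ produces a predicate, each address $a\notin D$ in the new cells is replaced by a fresh address, written $(a,i)$. Let $\kappa$ fix $D$ and send $(a,i)$ to $a$.

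We maintain that the two runs have the same store, and that $\kappa$ is injective on the domain of the heap $h'$ of $\rho'$ and maps $h'$ onto the heap $h$ of $\rho$.

Commands that do not access the heap behave identically. So do $\mathsf{unallocated}$ and the commands on points-to atoms: every address that they read or write in $\rho$ is in $D$, and $\kappa^{-1}(D)=D$.

When a predicate is produced, the renaming is injective and fixes $\mathsf{nil}$ and the inputs. So the renamed cells satisfy the same atom. They are disjoint from $h'$ because their image is disjoint from $h$.

When a predicate is consumed, $\rho'$ may fail, and then we are done. Otherwise there is a complete unfolding in $h'$. By Lemma 3.2(2), its addresses lie in $D\cup\mathrm{dom}(h')$, where $\kappa$ is injective. Its image is therefore a complete unfolding in $h$ with the same output. By Lemma 3.2(1), $\rho$ succeeds with exactly that unfolding, and the invariant is preserved.

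Hence $\rho'$ never blocks, and it fails no later than $\rho$. ∎

### 5.2 Failure Paths

A *failure path* is obtained from a script as follows.

1. Resolve the choices and select the command that fails. Delete everything after it, and delete all earlier $\mathsf{assert}$ and $\mathsf{unallocated}$ commands.
2. Name all subterms, so that each assignment performs one operation, and rename variables so that each is assigned once. Treat $\mathbin{+\!\!+}$ in terms as the usual affine append function.
3. Put each assumed formula in negation normal form, and replace it by a set of its literals that propositionally implies it.
4. If the failure is an evaluation error, end the path at the call that errs. If it is a false assertion, treat its negation as in step 3.

A failure path is *feasible* if some run completes it, with a final erring call or heap command failing as designated. The script is unsafe exactly when some failure path is feasible. The deletions in step 1 are harmless, since a run that violates a deleted check has already failed.

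There are exponentially many failure paths, each of polynomial size. By the polarity restriction of Sec. 3.3, their only literals between ADT values are disequalities.

### 5.3 Correctness of the Encoding

**Theorem 5.2 (Exact Encoding).** *From a script, one can compute in doubly exponential time an existential Presburger sentence that is true if and only if the script is unsafe.*

*Proof.* We translate each failure path into pass machines. A key or address variable is a global. An ADT variable is a global pointing to a tree of cells, one per constructor node, using record symbols of their own. These trees are disjoint from each other and from the script's heap, and no script address points into them. Unreachable ADT cells may remain as garbage. Integer variables, with their definitions and literals, go into the acceptance formula, where they are existentially quantified.

**Havoc.** The first pass creates $n$ global addresses, which represent $D\setminus\{\mathsf{nil}\}$ in Lemma 5.1. It also generates all havocked keys and ADT values, the latter by procedures with one rule per constructor. A havocked address is one of the $n$ globals or $\mathsf{nil}$.

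**Using an ADT variable.** Before each use, a pass takes the variable's tree apart and builds two copies. One represents the variable from then on, and the other is given to the operation. So every operation below may destroy its ADT arguments.

**Simple commands.** Constructor applications, key and address literals, and successful commands on points-to atoms are passes with one activation. So are the two simple heap failures. The command $\mathsf{unallocated}\ x$ fails when some cell can be taken at $x$. Consuming $x\mapsto r(\vec v)$ fails when $x=\mathsf{nil}$, when a dummy cell can be put at $x$, or when a cell with another record symbol can be taken there.

**Logical functions.** An *outcome* is an error flag with a value, the value being a dummy on error. We compile a clause into one rule for each course its evaluation can take. Such a rule fixes the result of each comparison and the flag of each call, and checks them by $\mathsf{assume}$. A call $f(u,\vec v)$ then takes three traversals.

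The first annotates $u$. At each node it takes the cell and recursively annotates the children. It puts a new cell that also stores the outcomes of all observers on those children. From these it computes and returns the outcomes of all observers on the node.

The second evaluates $f$. The procedure for a function takes an annotated cell and follows the matching clause:

- an observer call reads the stored outcome;
- any other call $g(x_i,\vec e)$ calls the procedure for $g$;
- an ADT variable $x_i$ used as a value is passed to the recursively defined identity function, which removes the annotations;
- a constructor puts a cell at a new address, and $\mathbin{+\!\!+}$ is treated as a binary constructor $\mathsf{cat}$.

By affinity, each child receives at most one call, so no $\mathsf{take}$ blocks for want of a cell. Each ADT parameter is linked into at most one place, so the result is again a tree. We then assume the flag required by the path.

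The third traversal removes $\mathsf{cat}$ from an ADT result. It copies the tree, and processes each maximal list-sorted subterm $t$ as $\mathit{flat}(t,[\,])$, where

$$\begin{aligned}\mathit{flat}([\,],y)&=y,\\ \mathit{flat}(a::t,y)&=a'::\mathit{flat}(t,y),\\ \mathit{flat}(\mathsf{cat}(t_1,t_2),y)&=\mathit{flat}(t_1,\mathit{flat}(t_2,y)),\end{aligned}$$

and $a'$ is the recursively processed head. This interprets $\mathsf{cat}$ as concatenation. Clauses never inspect ADT parameters or ADT results, so postponing concatenation does not change the value computed.

**Sizes.** A pass takes every cell of $u$. Then $\#_c(u)$ is the number of uses of its rule for $c$.

**Disequalities.** We use the idea of Gurari [9], as applied to trees by Engelfriet and Maneth [7]. The *label* of a node is its constructor together with its keys, coded as a padded tuple of keys. The preorder label sequence determines a value, and it is never a proper prefix of another such sequence of the same sort. So $u\ne v$ exactly when their sequences have different labels at some common position.

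A pass selects a position as follows. At a node it takes the cell and either returns the label or chooses a child. In the second case it takes all cells in the earlier children and continues in the chosen one. The number of cells taken is the preorder position of the returned label. We run such a pass on each of $u$ and $v$, and assume that the labels differ in some coordinate. The acceptance formula requires the two passes to take equally many cells.

**Producing a predicate.** A procedure $\mathit{build}_p(v,\vec y)$ takes the root cell of the ADT value $v$, chooses a clause for its constructor, and returns the address $x$.

- For an empty clause, it lets $x$ be $t$ and assumes $\pi$.
- For a cell clause, it lets $x$ be either new or one of the $n$ global addresses, and assumes $\pi$. It computes $z_j:=\mathit{build}_{p_j}(\alpha_j,\vec u_j)$ from left to right, and puts $x\mapsto r(\vec w)$.

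We then assume that the returned address equals the first input of the atom. The check at the end of the pass enforces separation. Up to the choice of fresh addresses, this generates exactly the disjoint heaps that satisfy the atom and allocate only fresh addresses or addresses in $D$.

**Consuming a predicate.** A procedure $\mathit{read}_p(x,\vec y)$ chooses a clause and checks that it is enabled, taking the cell at $x$ for a cell clause. It calls $\mathit{read}_{p_j}(z_j,\vec u_j)$ for each child and builds the output node. Its runs are the complete unfoldings.

**Failing to consume a predicate.** Choose a predicate $q$. A variant of $\mathit{read}$ builds no output, may leave any call pending, and returns the inputs of one pending call of $q$. A last pass, with one activation, checks that no clause of $q$ is enabled on these inputs in the remaining heap. It either takes the cell at the first input or establishes, as above, that there is none. The remaining condition is a Boolean combination of equalities, which we split into rules. This is exact by Lemma 3.2(3).

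In every pass after the first, calls descend along fields of the cell just taken, as Sec. 4.1 requires. An accepted run of any of these machines makes its failure path feasible. Conversely, if the script is unsafe, the run of Lemma 5.1 is simulated by one of them, up to renaming addresses.

Each machine has $k,\ell\le n^{O(1)}$ and $s\le2^{n^{O(1)}}$, and there are $2^{n^{O(1)}}$ machines. The required sentence is the disjunction of their encodings under Theorem 4.3. ∎

## 6 Lower Bound and Limits

### 6.1 Hardness

An affine function cannot walk along two lists at once. The hardness proof obtains the same effect, on lists of length $2^n$, by nesting $n+1$ applications of a card shuffle.

**Theorem 6.1 (Hardness).** *Validity of heap-free affine lemmas and modular correctness for affine specifications are both co-2NEXPTIME-hard.*

*Proof.* Let $L\in$ 2NEXPTIME and let $x$ be an input.

**Step 1: computation trees.** Padding inputs to doubly exponential length turns $L$ into a language in NP. Subset sum is NP-complete under logarithmic-space reductions [19]. So $x$ determines numbers $a_1,\dots,a_r,b$, of doubly exponential total length, such that $x\in L$ exactly when some of the $a_i$ sum to $b$. Each bit of this instance can be computed from $x$ and the bit's index in exponential space.

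Consider one-tape machines with two transition relations $R_0,R_1$ and three terminal states $\mathsf{plus},\mathsf{minus},\mathsf{halt}$. In a *computation tree*, the root is the initial configuration and the leaves are terminal. Each inner node has an $R_0$-successor as its left child and an $R_1$-successor as its right child. An ordinary step is one whose right child halts.

There is such a machine, depending only on $L$, that works as follows in space $2^n$, with $n$ polynomial in $|x|$. It guesses for each $i$ whether to select $a_i$. For each 1-bit of a selected number, at position $j$, it starts a process that forks for $j$ rounds and ends in $2^j$ leaves in state $\mathsf{plus}$. It treats $b$ likewise with $\mathsf{minus}$. All other leaves are in state $\mathsf{halt}$. Thus $x\in L$ exactly when some computation tree has equally many $\mathsf{plus}$ and $\mathsf{minus}$ leaves.

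**Step 2: checking configurations.** Represent a configuration as a list of $2^n$ keys, each coding a tape symbol and possibly the state. Represent computation trees by the ADT

$$T ::= \mathsf{plus}(\mathit{List})\mid\mathsf{minus}(\mathit{List})\mid\mathsf{halt}(\mathit{List})\mid\mathsf{node}(\mathit{List},T,T).$$

An affine function can run a finite automaton along a list, keeping the state in a key parameter. It can check that the length is $2^n$ by keeping a binary counter in $n+1$ parameters. So affine functions of polynomial size, one per condition, check that all lists are configurations of length $2^n$, that the root is initial, and that each leaf has the state named by its constructor.

**Step 3: checking transitions.** We treat left children; right children are symmetric. With $\mathit{leaf}$ ranging over the three leaf constructors, define

$$\begin{aligned}
\mathit{ev}(\mathsf{node}(u,l,r))&=\mathit{pair}(l,u)\mathbin{+\!\!+}\mathit{od}(r), & \mathit{ev}(\mathit{leaf}(u))&=[\,],\\
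\mathit{od}(\mathsf{node}(u,l,r))&=\mathit{ev}(l)\mathbin{+\!\!+}\mathit{ev}(r), & \mathit{od}(\mathit{leaf}(u))&=[\,],\\
\mathit{pair}(\mathsf{node}(v,l,r),u)&=(u\mathbin{+\!\!+}v^\dagger)::(\mathit{ev}(l)\mathbin{+\!\!+}\mathit{ev}(r)), & \mathit{pair}(\mathit{leaf}(v),u)&=[u\mathbin{+\!\!+}v^\dagger].
\end{aligned}$$

These functions are affine. The list $\mathit{ev}(t)$ has one block $u\mathbin{+\!\!+}v^\dagger$ for each inner node at even depth, where $u$ is its configuration and $v$ that of its left child. The list $\mathit{od}(t)$ does the same for odd depths.

Let $\sigma(l)=\sigma_0(l,[\,])$, where

$$\sigma_0(a::l,y)=a::\sigma_1(l,y),\qquad \sigma_1(a::l,y)=\sigma_0(l,a::y),\qquad \sigma_j([\,],y)=y.$$

This lists the even positions in order and then the odd positions in reverse. So it maps the interleaving $u_0v_0u_1v_1\cdots$ to $u\mathbin{+\!\!+}v^\dagger$.

On lists of length $N=2^{n+1}$, the shuffle $\sigma$ moves position $i$ to $i/2$ if $i$ is even, and to $(2N-1-i)/2$ otherwise. In both cases the new position $i'$ satisfies $2i'\equiv\pm i\pmod{2N-1}$. Since $2^{n+2}\equiv1\pmod{2N-1}$, after $n+2$ shuffles the position is congruent to $\pm i$. Both lie in $\{0,\dots,N-1\}$, so they are equal. Hence $\sigma^{n+2}$ is the identity, and

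$$\sigma^{n+1}(u\mathbin{+\!\!+}v^\dagger)=u_0v_0u_1v_1\cdots.$$

A fixed finite automaton checks on this interleaving that $v$ is an $R_0$-successor of $u$. Let $\Sigma$ apply $\sigma$ to every block of a list, and let $\mathit{ok}$ run the automaton on every block. Both are affine. The transitions to left children are checked by

$$\mathit{ok}(\Sigma^{n+1}(\mathit{ev}(t)))=1\ \wedge\ \mathit{ok}(\Sigma^{n+1}(\mathit{od}(t)))=1.$$

**Step 4: the lemma.** Let $\varphi(t)$ be the conjunction of all the checks. The affine lemma

$$\forall t.\ \varphi(t)\Rightarrow\#_{\mathsf{plus}}(t)\ne\#_{\mathsf{minus}}(t)$$

is computable in polynomial time, and it is valid exactly when $x\notin L$.

For modular correctness, let $\mathit{rep}$ represent each constructor node by a cell with its own record symbol. This gives deterministic predicates, and every value has a representation. Take a function with an empty body, precondition $\mathit{rep}(y;t)*\varphi(t)$ and postcondition $\mathit{rep}(y;t)*\#_{\mathsf{plus}}(t)\ne\#_{\mathsf{minus}}(t)$. It is modularly correct exactly when the lemma is valid. ∎

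### 6.2 Limits

Standard reductions show that three of our restrictions cannot simply be removed.

**Proposition 6.2 (Undecidable Extensions).** *Validity of heap-free lemmas becomes undecidable under each of the following extensions:*

1. *ADT equalities as hypotheses;*
2. *non-affine clauses;*
3. *clauses that match on their additional arguments.*

*Proof.* (1) Word homomorphisms are affine functions. The hypothesis that $\alpha$ is non-empty and $f(\alpha)=g(\alpha)$ expresses Post's correspondence problem.

(2) Let $\mathit{mul}([\,],\beta)=[\,]$ and $\mathit{mul}(a::\alpha,\beta)=\beta\mathbin{+\!\!+}\mathit{mul}(\alpha,\beta)$. The length of $\mathit{mul}(\alpha,\beta)$ is the product of the two lengths, so size constraints express Hilbert's tenth problem.

(3) A function can simulate a two-counter machine, using its first argument as a clock, a key as the state, and two lists as counters. A lemma can then state that the machine never halts. ∎

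## 7 Related Work

**Separation logic.** Iosif et al. [10] decide entailment between inductive predicates through bounded treewidth, and Matheja et al. [13] give a doubly exponential procedure. They allow non-deterministic predicates, so on shapes alone our class does not contain theirs. Echenim and Peltier show undecidability with ordered data [3], by a reduction whose consequents guess which values to compare. They also decide a deterministic class whose data support only equality [4]. None of these logics has user-defined functions on the represented values.

**Logical functions and transducers.** Suter et al. [20] decide formulas with suitable abstraction functions from ADTs into a decidable theory. Our functions instead return ADT values that other functions traverse again. Over finitely many keys, they are close to the single-use macro tree transducers with look-ahead that characterise MSO tree transductions [6], with observers playing the role of look-ahead. In that special case, decidability of purely equational lemmas is already a consequence of [7]. Our results add unbounded ordered keys, heaps and calls by specification, and determine the complexity under nesting. Alur and Černý [2] handle ordered data in PSPACE, for one left-to-right pass over a list.

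**Bounded treewidth.** Deciding reachability by bounding the width of execution graphs is the method of Madhusudan and Parlato [12], whose bound for multi-stack automata is likewise exponential in the number of phases. Akshay et al. [1] check order and timing constraints on graphs of bounded width. Mathur et al. [14] decide memory safety for single-pass programs over forests. Faella and Parlato [8] encode executions with boundedly many visits per node as constrained Horn clauses, which allows richer data but gives no general decision procedure. We bound the width of the verification condition, so the program itself may visit a cell any number of times.

**Predictable verification.** Unfolding is complete for first-order relaxations of recursive definitions, both for functional programs [15] and for a fragment of separation logic [5]. Intrinsic definitions [16] give decidable verification conditions, provided the user writes ghost code to maintain them. Theorem 3.3 uses the standard semantics and needs no ghost code, at the price of the restrictions in Sec. 3.

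## 8 Conclusion

For affine specifications, the function specifications alone suffice: modular correctness is decidable and co-2NEXPTIME-complete, with no lemmas or fold and unfold commands. The class contains statically sorted versions of both worked examples of [21].

We have not implemented the procedure, and it is not practical as stated. It also does not cover arithmetic on keys, as needed for height-balanced trees, or simultaneous recursion, as in merging. A further question is whether the grammar of Theorem 4.3 can be turned into lemmas that a verified CSE engine can check.
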